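\documentclass[a4paper,11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate]{label={\rm(\roman*)},itemsep=2pt}
\newcommand{\scal}[2]{\left\langle{#1}\mid{#2}\right\rangle}
\newcommand{\RR}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algo}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}
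\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{\sffamily On the linear convergence of arbitrary stochastic methods\\
for convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cevher and V\~u showed that a growth condition is necessary for the stochastic
gradient method with constant step-size to contract. We ask when \emph{any}
stochastic method can converge linearly. The answer is a trimmed growth condition
(TGC): for some $\eps>0$, the solution remains optimal whichever fraction $\eps$
of the data distribution is discarded. If TGC fails, the local minimax error after
$n$ samples is at least of order $1/n$. If it holds, one subgradient method
converges linearly on bounded domains, under a non-degeneracy assumption that
cannot be omitted. It needs no smoothness, strong convexity, or finite variance.
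For smooth losses with quadratic growth and an arbitrary convex regularizer, TGC
holds exactly when the objective is sharp along the gradient noise at the solution.
A method with constant step-size and constant batch size then attains the optimal
dimension-free linear rate, even where the proximal stochastic gradient method
with constant step-size does not converge.
\end{abstract}

\section{Introduction}
Our aim is to identify the instances of the following problem that can be solved
at a linear rate.

\begin{problem}\label{prob}
Let $\xi$ be a random variable with law $P$ on a measurable space $\Omega$. Let
$K\colon\RR^d\times\Omega\to\RR$ be measurable, convex in its first argument and
$P$-integrable in the second, and set $f(x)=\E[K(x,\xi)]$. Let
$g\colon\RR^d\to\left]-\infty,+\infty\right]$ be proper, lower semicontinuous and
convex. The task is to
\begin{equation}
\underset{x\in\RR^d}{\text{minimize}}\quad F(x)=f(x)+g(x),
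\end{equation}
where the solution set $\cS$ is non-empty and $f$ is accessed through
\begin{enumerate}
\item independent samples of $\xi$;
\item a measurable selection $\nabla K(x,\xi)$ of subgradients of $K(\cdot,\xi)$.
\end{enumerate}
\end{problem}

The standard method is the proximal stochastic gradient iteration
\begin{equation}\label{sgm}
x_{t+1}=\prox_{\gamma g}\big(x_t-\gamma\nabla K(x_t,\xi_t)\big).
\end{equation}
For $g=0$ and a smooth, strongly convex $f$, it converges linearly under the
strong growth condition \cite{SL}. Cevher and V\~u \cite{CV} raised the converse
question. They proved that if each step of \eqref{sgm} with $g=0$ contracts the
mean squared distance to a solution, then the growth condition
\begin{equation}\label{GC}
\E[\|\nabla K(x,\xi)\|^2]\leq M\|\nabla f(x)\|^2
\end{equation}
holds along the iterates, and they gave an analogue for general $g$. Their
conclusion was that linear convergence requires the stochastic gradients to vanish
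at the solution. This is a statement about one iteration. It leaves open whether
the obstruction belongs to the method or to the problem.

Apart from finite sums with known weights \cite{XZ}, there are two main known
sources of linear rates. One is interpolation, where all sampled functions have a
common minimizer \cite{AD,NSW}. The other is sharpness, which is exploited by
geometrically decreasing step-sizes \cite{DDC,XLY} and by sample average
approximation \cite{SH}. Neither is necessary. In the opposite direction, Duchi
and Ruan \cite{DR} proved a local minimax lower bound of order $1/n$ for smooth
programs that satisfy a constraint qualification and a second-order condition.
Its constant vanishes when the noise is normal to the active constraints, and it
then gives no information on the rate.

We show that the deciding property is the \emph{trimmed growth condition} (TGC):
a solution remains a solution after any sufficiently small part of $P$ is removed.
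\begin{enumerate}
\item If TGC fails, no method improves on the rate $1/n$ uniformly near $P$. This
holds for every instance of Problem~\ref{prob} (Theorem~\ref{t:nec}).
\item If TGC holds and $g$ is the indicator of a convex body, one subgradient
method converges linearly, provided that the excess loss is not carried by
vanishingly rare samples (Theorems~\ref{t:suf} and~\ref{t:eq1}). This proviso is
automatic for finite sums and for strongly convex losses, and it cannot be dropped.
\item For $L$-smooth losses, $\mu$-quadratic growth and any $g$, no proviso is
needed. TGC means that $F$ is sharp, with some modulus $\rho$, along the span of
the gradient noise at the solution. If this noise has variance $\sigma^2$, the
best linear rate on this class is $\exp(-\Theta(n/(L/\mu+\sigma^2/\rho^2)))$
(Theorems~\ref{t:rate} and~\ref{t:eq2}, Proposition~\ref{p:opt}).
\end{enumerate}
In both settings there is thus no intermediate regime between linear convergence
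and the rate $1/n$. We know of no earlier characterization of linear convergence
that applies to all stochastic methods.

Section~2 proves necessity and then the two converses. Section~3 relates TGC to
\eqref{GC}, interpolation and sharpness, and gives problems covered by none of
them. Section~4 concludes.

\medskip
\noindent{\bf Notations.}
We write $\iota_C$ and $\Pi_C$ for the indicator of, and the projection onto, a
closed convex set $C$. A convex body is a compact convex set with non-empty
interior, and $t_+=\max\{t,0\}$. We fix $x^*\in\cS$ and define the excess loss and
its mean by
\[
\Delta(x,\xi)=K(x,\xi)+g(x)-K(x^*,\xi)-g(x^*),\qquad D(x)=F(x)-F(x^*).
\]
When the samples have law $Q$, we write $\E_Q$ and $F_Q=\E_Q[K(\cdot,\xi)]+g$.

\section{Main results}
For $\eps\in\left]0,1/2\right]$, let $\cN_\eps$ be the set of probability measures
$Q$ with $(1-\eps)Q\leq P$. These are the trimmings of $P$ in the sense of
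\cite{ABCM}: one removes mass at most $\eps$ and renormalizes. Define the local
minimax error
\begin{equation}\label{risk}
\cR_n(\eps)=\inf_{\hat x_n}\ \sup_{Q\in\cN_\eps}\E_Q\big[F_Q(\hat x_n)-\inf F_Q\big],
\end{equation}
where $\hat x_n$ ranges over all randomized measurable functions of $n$ samples.
A given method \emph{converges linearly near $P$} if, for some $\eps$ and some
$\omega<1$, the supremum in \eqref{risk} is $\mathcal O(\omega^n)$ for its output.

We say that \emph{TGC holds at level $\eps$} if, for every measurable
$w\colon\Omega\to[0,1]$ with $\E[w]\geq1-\eps$,
\begin{equation}\label{TGC}
(\forall x\in\dom g)\quad\E[w(\xi)\Delta(x,\xi)]\geq0.
\end{equation}
Equivalently, $x^*$ minimizes $F_Q$ for every $Q\in\cN_\eps$. The choice
$w=1-\eps\one_{\{\Delta(x,\xi)>0\}}$ gives
\begin{equation}\label{L1}
\E[\Delta(x,\xi)_+]\leq D(x)/\eps.
\end{equation}
In particular $\Delta(z,\xi)=0$ almost surely for each $z\in\cS$, so TGC does not
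depend on the choice of $x^*$.

\begin{theorem}\label{t:nec}
If $\liminf_{n\to\infty}n\cR_n(\eps)=0$, then TGC holds at level $\eps$.
\end{theorem}

\begin{proof}
As in \cite{DR}, we tilt $P$. Concavity of the optimal value will take the place
of regularity of the solution. Suppose that $F_Q(x')<F_Q(x^*)$ for some
$Q\in\cN_\eps$ and some $x'$. Set $q=dQ/dP-1$, so that $|q|\leq1$. For
$u\in[-\eps,1]$, the measure $P_u=(1+uq)P$ belongs to $\cN_\eps$. Write
$F_u=F_{P_u}$ and $v(u)=\inf F_u$. We may assume that $v$ is finite, since
otherwise $\cR_n(\eps)=+\infty$. For $x\in\dom g$ the map $u\mapsto F_u(x)$ is
affine. Hence $v$ is concave, and $F_a(x')<F_a(x^*)$ for some
$a\in\left[1/2,1\right[$.

The affine function $u\mapsto F_u(x^*)$ majorizes $v$, with equality at $0$ and
strict inequality at $a$. Thus $v$ is not affine on $[-\eps,a]$. If $u_0$ is the
midpoint of this interval, then
\[
\Gamma=2v(u_0)-v(-\eps)-v(a)>0.
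\]
Let $J=\lceil\sqrt{8n/(1-a)}\,\rceil$ and $u_j=u_0+j(a+\eps)/(2J)$ for
$|j|\leq J$. With $\Gamma_j=2v(u_j)-v(u_{j-1})-v(u_{j+1})$, summation by parts
gives
\[
\Gamma=\sum_{|j|<J}(J-|j|)\Gamma_j,\qquad\text{while}\qquad
\sum_{|j|<J}(J-|j|)=J^2.
\]
So $\Gamma_j\geq\Gamma/J^2$ for some $j$. The nonnegative functions
$\ell_\pm=F_{u_{j\pm1}}-v(u_{j\pm1})$ then satisfy
\[
\ell_++\ell_-=2F_{u_j}-v(u_{j-1})-v(u_{j+1})\geq\Gamma/J^2\quad\text{on }\RR^d.
\]
The densities of $P_{u_{j\pm1}}$ are at least $1-a$ and differ by at most $2/J$.
Their chi-square divergence, and hence their Kullback--Leibler divergence, is at
most $4/((1-a)J^2)\leq1/(2n)$. By Pinsker's inequality, their $n$-fold products
are within total variation distance $1/2$. Integrating against the minimum of the
two products, we obtain for every $\hat x_n$
\[
\E_{P_{u_{j+1}}}[\ell_+(\hat x_n)]+\E_{P_{u_{j-1}}}[\ell_-(\hat x_n)]
\geq\Gamma/(2J^2).
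\]
Therefore $\cR_n(\eps)\geq\Gamma/(4J^2)\geq(1-a)\Gamma/(128n)$ for all $n\geq1$.
\end{proof}

\begin{remark}
A lower bound for all methods must involve a neighborhood of $P$, since the
constant output $x^*$ is exact for $P$ itself. Theorem~\ref{t:nec} applies even to
methods that know $K$, $g$ and $P$. For the same reason, a converse has content
only if the method is not tailored to the problem. The two methods below use only
$g$, the oracle of Problem~\ref{prob}, and a few scalar parameters.
\end{remark}

We first prove a converse for $g=\iota_C$, where $C$ is a convex body. A
real-valued convex regularizer can be included in $K$. The method descends from
the center of gravity method \cite{NY}. Replacing hard cuts by updates of a
density is the idea of probabilistic bisection \cite{WFH} and of \cite{LPS}, and
the usefulness of controlling the error of a cut only in the direction of $x^*$
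was observed in \cite{MOSZ}. Our update is designed so that its mean effect at
$x^*$ is governed exactly by \eqref{TGC}.

Let $\lambda$ be the uniform probability on $C$ and $N=d+1$. For a continuous
convex $V\colon C\to\left]0,+\infty\right[$ and $a\in\RR^d$, set
\begin{gather*}
W(V)=\int V^{-N}d\lambda,\qquad
x_V=\frac{\int yV(y)^{-N-1}d\lambda(y)}{\int V^{-N-1}d\lambda},\\
\|a\|_V=\frac{2N}{W(V)}\int|\scal{a}{y-x_V}|\,V(y)^{-N-1}d\lambda(y).
\end{gather*}
We use three classical facts. In the first two, $B\subset\RR^N$ is a convex body
and $\E_B$ is the average over $B$.
\begin{itemize}
\item Gr\"unbaum \cite{Gru}: a closed half-space containing the centroid of $B$
contains at least a fraction $1/e$ of its volume.
\item Berwald \cite{Ber}: if $\phi\geq0$ is concave on $B$, then
$\binom{N+j}{j}\E_B[\phi^j]\leq((N+1)\E_B[\phi])^j$ for all integers $j\geq1$.
\item Rado \cite{Rad}: every finite list of points of $\RR^d$ has a centerpoint,
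that is, a point such that each closed half-space containing it contains at least
a fraction $1/N$ of the list.
\end{itemize}

\begin{lemma}\label{l:geo}
Let $\ell(y)=\scal{a}{y-x_V}$ and $\alpha=\|a\|_V$. Then $|\ell|\leq\alpha V$ on
$C$. If $\alpha\leq1/2$, then
\begin{equation}\label{mass}
W(V+\ell)\leq(1+2\alpha^2)W(V),\qquad
W(V+\ell_+)\leq(1-\alpha/4+2\alpha^2)W(V).
\end{equation}
\end{lemma}

\begin{proof}
Assume that $a\neq0$. Let $v=\ell/V$, and let $\E_V$ denote integration against
the probability $V^{-N}\lambda/W(V)$. By the definitions, $\E_V[v]=0$ and
$N\E_V[|v|]=\alpha/2$. Hence $N\E_V[v_+]=\alpha/4$. The set
\[
B=\{(ry,r)\mid y\in C,\ 0\leq r\leq1/V(y)\}\subset\RR^N
\]
is a convex body, because the perspective of $V$ is convex. Consider the linear
form $\Lambda(z,r)=\scal{a}{z-rx_V}$. The map $(y,r)\mapsto(ry,r)$ has Jacobian
$r^d$, so integration in $r$ gives
\[
\E_B[\Lambda]=0,\qquad\E_B[|\Lambda|^j]=\frac{N}{N+j}\E_V[|v|^j].
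\]
By Gr\"unbaum's inequality, both bodies $B_\pm=B\cap\{\pm\Lambda\geq0\}$ satisfy
\[
(N+1)\E_{B_\pm}[|\Lambda|]\leq\frac e2(N+1)\E_B[|\Lambda|]=\frac e4\alpha\leq\alpha.
\]
Berwald's inequality on $B_+$ and on $B_-$ now gives
$\binom{N+j}{j}\E_B[|\Lambda|^j]\leq\alpha^j$, that is,
\begin{equation}\label{mom}
\binom{N+j-1}{j}\E_V[|v|^j]\leq\alpha^j.
\end{equation}
Taking $j$th roots and letting $j\to\infty$, we get $\max_C|v|\leq\alpha$. If
$\alpha\leq1/2$ and $\tilde v\in\{v,v_+\}$, the binomial series and \eqref{mom}
yield
\[
\E_V[(1+\tilde v)^{-N}]\leq1-N\E_V[\tilde v]+\sum_{j\geq2}\alpha^j
\leq1-N\E_V[\tilde v]+2\alpha^2,
\]
which is \eqref{mass}.
\end{proof}

\begin{algo}\label{a:one}
Given $\eps\in\left]0,1/2\right]$ and a number $T$ of rounds, set $V_0\equiv1$ and
\[
\eta=\frac{\eps}{128},\quad s=\frac{\eta^2T}{8N},\quad\delta=\frac{\eta}{16N},
\quad l=\lceil6\log(1/\delta)\rceil,\quad k=\lceil2l/\eps\rceil.
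\]
In round $t=0,\ldots,T-1$, let $x_t=x_{V_t}$. A \emph{draw} consists of
$G=\nabla K(x_t,\xi)$ for a fresh sample $\xi$, and of its size $Z=U\|G\|_{V_t}$,
where $U$ is independent and uniform on $[1,2]$. Make $k$ draws, and let $\tau_t$
be the $l$th largest size.
\begin{enumerate}
\item If $\tau_t\leq e^{-2s}$, mark the round and set $V_{t+1}=V_t$.
\item Otherwise make one more draw $(G,Z)$ and set
\begin{equation}\label{upd}
V_{t+1}(y)=V_t(y)+
\begin{cases}
\eta\scal{G}{y-x_t}/\tau_t,&\text{if }Z\leq\tau_t,\\
\eta\scal{G}{y-x_t}_+/Z,&\text{if }Z>\tau_t.
\end{cases}
\end{equation}
\end{enumerate}
The output $\hat x$ is the centerpoint of least norm of the points $x_t$ of the
marked rounds, listed with multiplicity, or $x_0$ if no round is marked.
\end{algo}

By Lemma~\ref{l:geo}, every $V_t$ is positive, continuous and convex. The method
uses at most $n=(k+1)T$ samples, with one subgradient each. For an absolute
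constant $c_0>0$,
\begin{equation}\label{expo}
s\geq\frac{c_0\,\eps^3n}{d\log(2d/\eps)}.
\end{equation}
We call the problem \emph{non-degenerate} if there are $c>0$, $p\geq1$ and
$\beta>0$ such that
\begin{equation}\label{ND}
(\forall x\in C)\quad P\big(\Delta(x,\xi)\geq cD(x)^p\big)>\beta.
\end{equation}

\begin{theorem}\label{t:suf}
Let $g=\iota_C$ for a convex body $C$, and set $R=\max_CD$. Suppose that TGC holds
at level $\eps$. Then the output of Algorithm~\ref{a:one} satisfies the following.
\begin{enumerate}
\item\label{s:i} With probability at least $1-(4+RT)e^{-s/2}$, it lies in the
convex hull of
\[
\mathcal G=\{x\in C\mid P(\Delta(x,\xi)>e^{-s})\leq\eps\}.
\]
\item\label{s:ii} If \eqref{ND} holds with $\beta\geq\eps$, then
$\E[D(\hat x)]\leq c^{-1/p}e^{-s/p}+R(4+RT)e^{-s/2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
\ref{s:i}: Let $\E_t$ and $\PP_t$ refer to conditioning on the history before
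round $t$. Given this history, let $\pi(r)$ be the probability that a fresh draw
has size greater than $r$, and set $\pi_t=\pi(\tau_t)$.

\emph{Step 1: the threshold.} We claim that
\begin{equation}\label{quant}
\PP_t(\pi_t>\eps)\leq\delta,\qquad\PP_t(\tau_t>0,\ \pi_t<\eps/4)\leq\delta.
\end{equation}
Let $r_1=\min\{r\geq0\mid\pi(r)\leq\eps\}$. The number $H$ of the $k$ sizes that
are at least $r_1$ is binomial with mean at least $k\eps\geq2l$. The first event
implies $H<l$, which has probability at most $2^l\E_t[2^{-H}]\leq2^le^{-l}$.
Because of the factor $U$, the size has no atom in $\left]0,+\infty\right[$. It
therefore falls in $\{r>0\mid\pi(r)<\eps/4\}$ with probability at most $\eps/4$.
The second event implies that the number $H'$ of sizes in this half-line is at
least $l$, which has probability at most
$2^{-l}\E_t[2^{H'}]\leq2^{-l}e^{l/2+1/8}$. Since $l\geq5$, both bounds are at most
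$e^{-l/6}\leq\delta$.

\emph{Step 2: $V_t$ stays small near $x^*$.} Fix $y\in C$. In an unmarked round,
\eqref{upd} and convexity give
\[
V_{t+1}(y)-V_t(y)=\frac{\eta}{\tau_t}\,w\scal{G}{y-x_t}
\leq\frac{\eta}{\tau_t}\,w\big(\Delta(y,\xi)-\Delta(x_t,\xi)\big),
\]
where $w=w(\xi,U)\in[0,1]$ equals $1$ if $Z\leq\tau_t$. Condition also on $\tau_t$.
If $\pi_t\leq\eps$, the average of $w$ over $U$ is admissible in \eqref{TGC}, so
$w\Delta(x_t,\xi)$ has nonnegative mean. By \eqref{L1}, the mean increment is then
at most $\eta D(y)/(\eps\tau_t)\leq e^{2s}D(y)$. If $\pi_t>\eps$, the increment is
at most $\eta V_t(y)$ by Lemma~\ref{l:geo}. Hence
\begin{equation}\label{drift}
\E_t[V_{t+1}(y)]\leq(1+\eta\delta)V_t(y)+e^{2s}D(y),
\qquad\text{where }(1+\eta\delta)^T\leq e^{s/2}.
\end{equation}
For $y=x^*$, the maximal inequality for nonnegative supermartingales gives
\begin{equation}\label{f1}
\PP\Big(\max_{t\leq T}V_t(x^*)>e^s\Big)\leq e^{-s/2}.
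\end{equation}
On $Y=x^*+e^{-2s}(C-x^*)$ we have $D\leq e^{-2s}R$. By \eqref{drift}, the average
$\overline V$ of $V_T$ over $Y$ has mean at most $(1+RT)e^{s/2}$. Thus
\begin{equation}\label{f2}
\PP(\overline V\geq e^{2s})\leq(1+RT)e^{-3s/2}.
\end{equation}

\emph{Step 3: most rounds are marked.} Write $W_t=W(V_t)$. In \eqref{upd},
Lemma~\ref{l:geo} applies with $\alpha\leq\eta$ in the first case and with
$\alpha\in[\eta/2,\eta]$ in the second. Given $\tau_t$, an unmarked round therefore
multiplies $W_t$ in mean by at most $1-\pi_t\eta/8+2\eta^2$. This is at most
$e^{-2\eta^2}$ if $\pi_t\geq\eps/4=32\eta$, and at most $e^{2\eta^2}$ always. Let
$I_t$ count the unmarked rounds before round $t$. By \eqref{quant},
\[
\E_t\big[W_{t+1}e^{2\eta^2I_{t+1}}\big]
\leq\big(1+\delta(e^{4\eta^2}-1)\big)W_te^{2\eta^2I_t}
\leq e^{\eta^2/4}W_te^{2\eta^2I_t}.
\]
Since $W_0=1$ and $\eta^2T=8sN$, Markov's inequality yields
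\begin{equation}\label{f3}
\PP(I_T\geq T/2,\ W_T>e^{-4sN})\leq e^{-2sN}.
\end{equation}
On the other hand, Jensen's inequality gives
$W_T\geq\lambda(Y)\overline V^{-N}\geq e^{-2sN}\overline V^{-N}$. Outside the event
in \eqref{f2}, this implies $W_T>e^{-4sN}$. Outside the event in \eqref{f3} as
well, more than $T/2$ rounds are marked.

\emph{Step 4: the output.} Let $H''$ count the rounds with $\pi_t>\eps$. By
\eqref{quant}, $\E[e^{H''}]\leq e^{2\delta T}$, whence
\begin{equation}\label{f4}
\PP\big(H''\geq T/(2N)\big)\leq e^{-T/(4N)}\leq e^{-s}.
\end{equation}
The four exceptional events \eqref{f1}--\eqref{f4} have total probability at most
$(4+RT)e^{-s/2}$. Suppose that none occurs, and consider a marked round with
$\pi_t\leq\eps$. By Lemma~\ref{l:geo}, a fresh draw at $x_t$ satisfies
\[
\Delta(x_t,\xi)\leq\scal{G}{x_t-x^*}\leq\|G\|_{V_t}V_t(x^*)\leq e^sZ,
\]
and $Z\leq\tau_t\leq e^{-2s}$ with probability at least $1-\eps$. So
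$x_t\in\mathcal G$. The other marked rounds number fewer than $T/(2N)$, which is
less than a fraction $1/N$ of all marked rounds. Consequently, every closed
half-space containing $\hat x$ contains one of the finitely many points
$x_t\in\mathcal G$. By separation, $\hat x$ is in their convex hull.

\ref{s:ii}: By \eqref{ND}, $cD^p\leq e^{-s}$ on $\mathcal G$, and hence on its
convex hull. On the exceptional event we use $\hat x\in C$ and $D\leq R$.
\end{proof}

We obtain our first characterization.

\begin{theorem}\label{t:eq1}
Let $g=\iota_C$ for a convex body $C$, and suppose that \eqref{ND} holds. The
following are equivalent.
\begin{enumerate}
\item $\liminf_nn\cR_n(\eps)=0$ for some $\eps$.
\item TGC holds at some level.
\item For every sufficiently small $\eps$, Algorithm~\ref{a:one} converges
linearly near $P$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{t:nec} gives (i)$\Rightarrow$(ii), and (iii)$\Rightarrow$(i) is clear.
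Assume (ii), and take $\eps$ so small that $2\eps\leq\beta$ and TGC holds at level
$2\eps$. Let $Q\in\cN_\eps$. Since $(1-\eps)^2\geq1-2\eps$, the problem with law
$Q$ has the solution $x^*$ and satisfies TGC at level $\eps$. By \eqref{L1} and
$Q\leq2P$, we have $F_Q-F_Q(x^*)\leq D/\eps$. An event of $P$-probability greater
than $2\eps$ has $Q$-probability greater than $1-(1-2\eps)/(1-\eps)\geq\eps$.
Hence $Q$ satisfies \eqref{ND} with constants $(c\eps^p,p,\eps)$, and
Theorem~\ref{t:suf} applies uniformly in $Q$, with $R/\eps$ in place of $R$.
\end{proof}

\begin{remark}
TGC alone already gives a linear rate for most samples. By Carath\'eodory's
theorem and convexity, every $x$ in the convex hull of $\mathcal G$ satisfies
$P(\Delta(x,\xi)>e^{-s})\leq N\eps$, and $\eps$ may be taken as small as we wish.
Assumption \eqref{ND} serves only to pass to the mean. The next example shows that
without it no single method can do so.
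\end{remark}

\begin{example}
Let $C=[0,1]$ and $P(\xi=j)=2^{-j}$ for $j\geq1$. For $z$ in the Cantor set, let
$K(x,j)$ be the distance from $x$ to the Cantor interval of length $3^{-j}$ that
contains $z$. Then $\Delta\geq0$, so TGC holds at every level. Draw $z$ from the
Cantor measure, and let a method observe $n$ sampled functions in full. Choose $J$
with $2n\leq2^J<4n$. With probability at least $1/2$, no sample exceeds $J$. The
output is then independent of digit $J+1$ of $z$, whose two values give intervals
at distance $3^{-J-1}$. Hence $D(\hat x_n)\geq6^{-J-1}/2\geq n^{-3}/768$ with
probability at least $1/4$. By the reverse Fatou lemma, there is a fixed $z$ for
which $\limsup_nn^3\E[D(\hat x_n)]>0$.
\end{example}

We now allow an arbitrary $g$, and turn to smooth losses with the restricted
strong convexity, or quadratic growth, used in \cite{CV}.

\begin{assumption}\label{A}
Each $K(\cdot,\xi)$ has an $L$-Lipschitz gradient, and
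$D\geq\frac\mu2\dist^2(\cdot,\cS)$ for some $\mu\in\left]0,L\right]$. The noise at
the solution, $\zeta=\nabla K(x^*,\xi)-\nabla f(x^*)$, satisfies
$\E[\|\zeta\|^2]\leq\sigma^2$.
\end{assumption}

Set $\kappa=L/\mu$, and let $\cV$ be the smallest subspace that contains $\zeta$
almost surely. We shall see that TGC amounts to the existence of $\rho>0$ with
\begin{equation}\label{sharp}
(\forall x\in\RR^d)\quad D(x)\geq\rho\|\Pi_\cV(x-x^*)\|.
\end{equation}
Equivalently, $-\nabla f(x^*)+v\in\partial g(x^*)$ for every $v\in\cV$ with
$\|v\|\leq\rho$. We will use the decomposition
\begin{equation}\label{dec}
\Delta(x,\xi)=h(x)+\scal{\zeta}{x-x^*}+b(x,\xi),
\end{equation}
where
\begin{align*}
h(x)&=g(x)-g(x^*)+\scal{\nabla f(x^*)}{x-x^*}\geq0,\\
b(x,\xi)&=K(x,\xi)-K(x^*,\xi)-\scal{\nabla K(x^*,\xi)}{x-x^*}\geq0.
\end{align*}
We have $D=h+\E[b(\cdot,\xi)]$ and, by smoothness, $\|\nabla b\|^2\leq2Lb$. So
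$b(z,\xi)$ and $\nabla b(z,\xi)$ vanish almost surely for each $z\in\cS$. It
follows that
\begin{equation}\label{bb}
\E[\|\nabla b(x,\xi)\|^2]\leq2LD(x),\qquad
b(x,\xi)\leq\tfrac L2\dist^2(x,\cS)\leq\kappa D(x)\quad\text{a.s.}
\end{equation}

The next method proposes a point by a streaming epoch of proximal SVRG
\cite{FGKS,XZ}. Under \eqref{sharp}, a batch of fixed size is good with a fixed
probability, so bad batches keep occurring. To limit their effect we use an
acceptance radius, an idea related to stochastic trust-region methods \cite{BCMS}.
Here the radius shrinks on acceptance and grows on rejection.

\begin{algo}\label{a:two}
Fix an integer $m\geq1$, $\gamma>0$, $x_0\in\RR^d$ and $r_0>0$. In round
$t=0,\ldots,T-1$, take $3m$ fresh samples $(\xi_j,\xi_j',\xi_j'')_{0\leq j<m}$.
Set $\overline G=m^{-1}\sum_j\nabla K(x_t,\xi_j)$ and $y_0=x_t$, and compute
\begin{gather*}
y_{j+1}=\prox_{\gamma g}\big(y_j-\gamma(\overline G+\nabla K(y_j,\xi_j')
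-\nabla K(x_t,\xi_j'))\big),\qquad y=\frac1m\sum_{j=1}^my_j,\\
\hat\psi=\Big(\mu\|x_t-y\|^2+\frac1{Lm}\sum_{j=0}^{m-1}
\|\nabla K(x_t,\xi_j'')-\nabla K(y,\xi_j'')\|^2\Big)^{1/2}.
\end{gather*}
If $\hat\psi\leq r_t$, set $(x_{t+1},r_{t+1})=(y,r_t/2)$. Otherwise set
$(x_{t+1},r_{t+1})=(x_t,2r_t)$. At the end, let $\tilde x=x_T$ if $r_T\leq r_0$,
and $\tilde x=x_0$ otherwise. With one more sample and
$\gamma'=(7/8)^{T/2}/(2L)$, output
$\hat x=\prox_{\gamma'g}(\tilde x-\gamma'\nabla K(\tilde x,\xi))$.
\end{algo}

\begin{theorem}\label{t:rate}
Suppose that Assumption~\ref{A} and \eqref{sharp} hold. Set
\[
m=\Big\lceil2^{22}\Big(\kappa+\frac{\sigma^2}{\rho^2}\Big)\Big\rceil,\qquad
\gamma=\frac{2^9}{\mu m},\qquad
c_1=144\Big(\frac{2L\dist^2(x_0,\cS)}{r_0}+\frac{r_0}{144}\Big)^2.
\]
Then Algorithm~\ref{a:two} uses $3mT+1$ samples and satisfies
\[
\E[\dist^2(\tilde x,\cS)]\leq\frac{c_1}{\mu}\Big(\frac78\Big)^T,\qquad
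\E[D(\hat x)]\leq\Big(2\kappa c_1+\frac{\sigma^2}{L}\Big)\Big(\frac78\Big)^{T/2}.
\]
\end{theorem}

\begin{proof}
Define a metric $\psi$ on $\RR^d$ by
\[
\psi(x,y)^2=\mu\|x-y\|^2+L^{-1}\E[\|\nabla K(x,\xi)-\nabla K(y,\xi)\|^2].
\]
The $\psi$-distance from $x$ to $\cS$ is attained at $\Pi_\cS x$. By \eqref{bb},
\begin{equation}\label{psi}
\psi(x,\cS)^2=\mu\dist^2(x,\cS)+L^{-1}\E[\|\nabla b(x,\xi)\|^2]
\leq\min\{4D(x),\,2L\dist^2(x,\cS)\}.
\end{equation}
We show that $\Phi_t=\psi(x_t,\cS)^2/r_t+r_t/144$ contracts in mean. In Steps 1--3
we condition on the history before round $t$, and write $x=x_t$, $r=r_t$,
$z=\Pi_\cS x$ and $\psi_0=\psi(x,z)$.

\emph{Step 1: a good batch.} We have $\overline G=\nabla f(x)+\bar\zeta+u$, where
$\bar\zeta\in\cV$ is the batch mean of $\zeta$ and $u$ is the centered batch mean
of $\nabla b(x,\cdot)$. Thus $\E[\|u\|^2]\leq L\psi_0^2/m$. The event
$A=\{\|\bar\zeta\|\leq\rho/2\}$ satisfies
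$\PP(A^c)\leq4\sigma^2/(\rho^2m)\leq2^{-20}$. By \eqref{sharp},
$\Pi_\cV(z-x^*)=0$, and so on $A$
\begin{equation}\label{absorb}
(\forall y'\in\RR^d)\quad|\scal{\bar\zeta}{y'-z}|\leq D(y')/2.
\end{equation}

Let $y^+=\prox_{\gamma g}(y'-\gamma(\nabla f(y')+v+\nu))$ for arbitrary vectors
$y',v,\nu$ and any $\gamma\leq1/(2L)$. Add the three-point inequality of the
proximity operator to
$f(y^+)\leq f(z)+\scal{\nabla f(y')}{y^+-z}+\frac L2\|y^+-y'\|^2$, and use
$\scal{\nu}{y'-y^+}\leq\gamma\|\nu\|^2+\|y^+-y'\|^2/(4\gamma)$. This gives
\begin{equation}\label{step}
D(y^+)\leq\frac{\|y'-z\|^2-\|y^+-z\|^2}{2\gamma}
-\scal{v}{y^+-z}-\scal{\nu}{y'-z}+\gamma\|\nu\|^2.
\end{equation}
Inner step $j$ has this form, with $\gamma L\leq2^{-13}$, $v=\bar\zeta+u$ and a
conditionally centered $\nu=\nu_j$. We have $\nu_0=0$. For $j\geq1$, \eqref{bb}
bounds the conditional second moment of $\nu_j$ by $4LD(y_j)+2L\psi_0^2$.

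Let $a_j$ and $D_j$ be the means of $\|y_j-z\|^2$ and $D(y_j)$ given the first
batch, and let $\bar a=\max_{1\leq j\leq m}a_j$. The $a_j$ are finite by Lipschitz
continuity, and the $D_j$ with $j\geq1$ are finite by \eqref{step}. Sum
\eqref{step} over $0\leq j<J$, using \eqref{absorb} and
$|\scal{u}{y_{j+1}-z}|\leq\gamma m\|u\|^2+\|y_{j+1}-z\|^2/(4\gamma m)$. Since
$4\gamma L\leq1/4$, we get on $A$, for $1\leq J\leq m$,
\[
\frac14\sum_{j=1}^JD_j+\frac{a_J}{2\gamma}\leq B+\frac{\bar a}{4\gamma},\qquad
B=\frac{a_0}{2\gamma}+\gamma m^2\|u\|^2+2\gamma Lm\psi_0^2.
\]
Choosing $J$ with $a_J=\bar a$ gives $\bar a\leq4\gamma B$. Then $J=m$ gives
$\sum_{j=1}^mD_j\leq8B$. Moreover,
\[
\E[B]\leq\Big(\frac1{2\gamma\mu}+3\gamma Lm\Big)\psi_0^2\leq3\cdot2^{-11}m\psi_0^2.
\]
By convexity, $\E[D(y)\one_A]\leq\psi_0^2/64$ and
$\mu\E[\|y-z\|^2\one_A]\leq3\psi_0^2$. Now use \eqref{psi}, the bound
$\psi(y,z)^2\leq\mu\|y-z\|^2+\psi(y,\cS)^2$, and Minkowski's inequality. We obtain
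\begin{equation}\label{good}
\E[\psi(y,\cS)^2\one_A]\leq\psi_0^2/16,\qquad\E[\psi(x,y)^2\one_A]\leq9\psi_0^2.
\end{equation}

\emph{Step 2: the test.} Condition on the first two batches, and write
$\psi_1=\psi(x,y)$. The mean of $\hat\psi^2$ is $\psi_1^2$. Its random part is an
average of $m$ independent terms in $[0,L\|x-y\|^2]$, so its variance is at most
$L\|x-y\|^2\psi_1^2/m\leq\mu\|x-y\|^2\psi_1^2$. We claim that, under this
conditioning,
\begin{equation}\label{test}
\psi_1^2\,\PP(\hat\psi\leq r)\leq4r^2.
\end{equation}
If $\mu\|x-y\|^2>r^2$, the probability is zero. If $\psi_1^2\leq2r^2$, the claim is
trivial. Otherwise, Chebyshev's inequality bounds the probability by
$r^2\psi_1^2/(\psi_1^2/2)^2=4r^2/\psi_1^2$.

\emph{Step 3: contraction.} On acceptance, $\Phi_{t+1}=2\psi(y,\cS)^2/r+r/288$. On
rejection, $\hat\psi>r$, so that
$\Phi_{t+1}\leq\psi_0^2/(2r)+\hat\psi^2/(72r)$. Adding the two expressions and
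using \eqref{good}, we get
\[
\E[\Phi_{t+1}\one_A]\leq\Big(\frac18+\frac12+\frac9{72}\Big)\frac{\psi_0^2}{r}
+\frac r{288}\leq\frac34\Phi_t.
\]
Since $\psi(y,\cS)\leq\psi_0+\psi_1$, in both cases we also have
$\Phi_{t+1}\leq4\Phi_t+4\psi_1^2\one_{\{\hat\psi\leq r\}}/r$. By \eqref{test},
\[
\E[\Phi_{t+1}\one_{A^c}]\leq\PP(A^c)(4\Phi_t+16r)
\leq2308\cdot2^{-20}\Phi_t\leq\frac18\Phi_t.
\]
Consequently $\E[\Phi_T]\leq(7/8)^T\Phi_0$.

\emph{Step 4: the output.} If $r_T\leq r_0$, then
$\psi(\tilde x,\cS)^2\leq r_0\Phi_T$. Otherwise $\tilde x=x_0$ and
$144\Phi_T/r_0\geq1$. In both cases $\psi(\tilde x,\cS)^2\leq144\Phi_0\Phi_T$.
Hence $\E[\psi(\tilde x,\cS)^2]\leq c_1(7/8)^T$, which implies the first bound.
For the second, apply \eqref{step} with step-size $\gamma'$, $z=\Pi_\cS\tilde x$,
$v=0$ and $\nu=\nabla K(\tilde x,\xi)-\nabla f(\tilde x)$. The conditional second
moment of $\nu$ is at most $2\sigma^2+2L\psi(\tilde x,\cS)^2$. Therefore
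$\E[D(\hat x)]\leq(\kappa c_1+c_1+\sigma^2/L)(7/8)^{T/2}$.
\end{proof}

This yields our second characterization.

\begin{theorem}\label{t:eq2}
Under Assumption~\ref{A}, the following are equivalent.
\begin{enumerate}
\item $\liminf_nn\cR_n(\eps)=0$ for some $\eps$.
\item TGC holds at some level.
\item \eqref{sharp} holds for some $\rho>0$.
\item With suitable parameters, Algorithm~\ref{a:two} converges linearly near $P$.
\end{enumerate}
\end{theorem}

\begin{proof}
Again (iv)$\Rightarrow$(i) is clear, and (i)$\Rightarrow$(ii) is
Theorem~\ref{t:nec}.

(ii)$\Rightarrow$(iii): By \eqref{dec},
$\scal{\zeta}{x-x^*}\leq\Delta(x,\xi)$. Since $\zeta$ is centered, \eqref{L1} gives
$\E[|\scal{\zeta}{x-x^*}|]\leq2D(x)/\eps$. The map $v\mapsto\E[|\scal{\zeta}{v}|]$
is a norm on $\cV$, and so \eqref{sharp} follows from the equivalence of norms.

(iii)$\Rightarrow$(iv): Choose $\eps$ with
$\eps(1+\kappa)+\sqrt\eps\,\sigma/\rho\leq1/2$. For $w$ as in \eqref{TGC}, the
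relations \eqref{sharp}--\eqref{bb} and the Cauchy--Schwarz inequality give
\[
\E[(1-w)\Delta(x,\xi)]\leq\eps h(x)+\sqrt\eps\,\sigma\|\Pi_\cV(x-x^*)\|
+\eps\kappa D(x)\leq D(x)/2.
\]
Thus TGC holds, and $F_Q-F_Q(x^*)\geq D/2$ for all $Q\in\cN_\eps$. Together with
\eqref{L1}, this shows that each $F_Q$ has the solution set $\cS$. Its noise
$\zeta-\E_Q[\zeta]$ lies in $\cV$ and has second moment at most $2\sigma^2$. So
Theorem~\ref{t:rate} applies to all $Q\in\cN_\eps$, with $\mu/2$, $\rho/2$ and
$2\sigma^2$ in place of $\mu$, $\rho$ and $\sigma^2$.
\end{proof}

The exponent in Theorem~\ref{t:rate} is optimal up to an absolute constant. The
example used for the term $\kappa$ is of the type found in \cite{WS}.

\begin{proposition}\label{p:opt}
Let $0<\mu\leq L$, $\rho>0$, $\sigma\geq0$ and
$q=1/\max\{\kappa,\sigma^2/\rho^2\}$. For every method that observes $n$ sampled
functions in full, there is a problem on $\RR$ that satisfies Assumption~\ref{A}
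and \eqref{sharp}, with $0\notin\cS$, on which
\[
\E[\dist^2(\hat x_n,\cS)]\geq(1-q)^n\dist^2(0,\cS).
\]
\end{proposition}

\begin{proof}
We use two problems with solutions $\pm\theta$. In both, the sampled function is
zero with probability $1-q$. If $q=1/\kappa$, take $\theta=1$ and $g=0$, and let
the other sampled function be $\frac L2(x\mp1)^2$. If $q=\rho^2/\sigma^2$, take
$\theta=\rho/\mu$ and $g=\iota_{[-\theta,\theta]}$, and let it be $\mp\rho x/q$. In
the first case $D(x)=\frac\mu2(x\mp1)^2$ and $\zeta=0$. In the second,
$D(x)=\rho|x\mp\theta|\geq\frac\mu2(x\mp\theta)^2$ on $\dom g$, and
$\E[\zeta^2]\leq\sigma^2$. With probability $(1-q)^n$ all observed functions are
zero, and the output then has the same law in both problems. It remains to note
that $(x-\theta)^2+(x+\theta)^2\geq2\theta^2$.
\end{proof}

\section{Special instances of the necessary condition}
Let first $g=0$, under Assumption~\ref{A}. Then $\partial F(x^*)=\{0\}$, so
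\eqref{sharp} holds if and only if $\zeta=0$ almost surely. In that case \eqref{bb}
and the inequality $D\leq2\|\nabla f\|^2/\mu$, which follows from convexity and
quadratic growth, give \eqref{GC} with $M=4\kappa$. Conversely, \eqref{GC} at $x^*$
forces $\zeta=0$. For unconstrained smooth problems, the conclusion of \cite{CV}
therefore extends to all methods: \emph{either \eqref{GC} holds, or no method
improves on the rate $1/n$ near $P$.}

From now on, let $g=\iota_C$ for a convex body $C$. We check \eqref{ND} in two
general cases. Both rest on the fact that a centered integrable random vector $X$
satisfies $\inf_vP(\scal{X}{v}\geq0)>0$. Indeed, $v\mapsto P(\scal{X}{v}>0)$ is
positive and lower semicontinuous on the unit sphere of the span of the support of
$X$.
\begin{enumerate}
\item Suppose that the functions $K(x,\cdot)$ span a finite-dimensional subspace of
$L^1(P)$. This covers all finite sums of convex functions with unknown weights.
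Then $\Delta(x,\xi)-D(x)=\scal{X}{v(x)}$ for one centered $X$, and \eqref{ND} holds
with $c=p=1$.
\item Suppose that each $K(\cdot,\xi)$ is $\mu$-strongly convex, as is any convex
loss with a ridge penalty. Every subgradient of $f$ is the mean of an integrable
selection of subgradients of $K(\cdot,\xi)$ \cite[Chapter~7]{SDR}. So there is such
a selection $X$ at $x^*$ with $\scal{\E[X]}{x-x^*}\geq0$ on $C$, and
\[
\Delta(x,\xi)\geq\scal{X-\E[X]}{x-x^*}+\tfrac\mu2\|x-x^*\|^2.
\]
Since $f$ is Lipschitz on $C$, \eqref{ND} holds with $p=2$.
\end{enumerate}
For these two classes, Theorem~\ref{t:eq1} needs no further assumption.

Under interpolation we have $\Delta\geq0$, so TGC holds at every level. For the
remaining examples, note that TGC and \eqref{ND} both follow from
\begin{equation}\label{both}
\E[w\Delta(x,\xi)]\geq cD(x)^p\quad\text{for all }x\in C\text{ and all }w
\text{ as in \eqref{TGC}}.
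\end{equation}
Indeed, if \eqref{ND} failed at $x$ with $\beta=\eps$, the indicator of
$\{\Delta(x,\xi)<cD(x)^p\}$ would violate \eqref{both}.

Suppose that the problem is sharp, that is, $D(x)\geq\rho\|x-x^*\|$. Convexity and
integrability on $\RR^d$ imply that $K(\cdot,\xi)$ has an integrable Lipschitz
constant $L_\xi$ on $C$. For small $\eps$ we have $\E[(1-w)L_\xi]\leq\rho/2$, which
gives \eqref{both} with $c=1/2$ and $p=1$. We thus get linear convergence in mean
with first moments only. By comparison, \cite[Theorem~2.2]{DDC} assumes second
moments, and its sample bound contains the product of the logarithms of the
inverse accuracy and the inverse failure probability. On the other hand, that
bound is dimension-free and extends to weakly convex problems.

Finally, we give problems that are neither sharp nor interpolating. Let
$C=[0,1]^d$, let $I$ be a non-empty proper subset of $\{1,\ldots,d\}$, and let
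$x^*\in C$ vanish on $I$. For $p>1$ and $\xi=(a,(\theta_i)_{i\in I})$, consider a
consistent regression with random prices,
\[
K(x,\xi)=|\scal{a}{x-x^*}|^p+\sum_{i\in I}\theta_ix_i.
\]
Assume that $a$ is bounded and not confined to a proper subspace, that
$\E[\theta_i]>0$, and that $P(\theta_i<0)>0$. For small $\eps$, every admissible
$w$ satisfies $\E[w\theta_i]\geq0$ and $\E[w|\scal{a}{v}|^p]\geq c'\|v\|^p$, for a
constant $c'>0$. Hence \eqref{both} holds and Algorithm~\ref{a:one} converges
linearly. If $p=2$ and the prices have finite variance, Theorem~\ref{t:rate}
applies too, with $\rho=\min_i\E[\theta_i]$. The objective is not sharp along the
coordinates outside $I$. Moreover, \eqref{sgm} does not converge to $x^*$ in
probability for any $\gamma>0$. By continuity, convergence would force
$x^*=\Pi_C(x^*-\gamma\nabla K(x^*,\xi))$ almost surely, and this fails whenever a
price is negative.

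\section{Conclusions}
Linear convergence does not require the noise to vanish at the solution. It
requires the solution to be unaffected by trimming the distribution. This
condition is necessary for every convex problem and every method. It is sufficient
for non-degenerate problems on a convex body, and for smooth losses with quadratic
growth and any convex regularizer. For smooth unconstrained problems it reduces to
the growth condition of \cite{CV}.

Some quantitative questions remain. Theorem~\ref{t:suf} bounds oracle calls and
not arithmetic. Its dependence on $d$ in \eqref{expo} matches the deterministic
lower bound of \cite{NY} up to a logarithm, but we do not know the best dependence
on $\eps$. Algorithm~\ref{a:two} stores a constant number of vectors and has the
optimal exponent, but it evaluates some samples at two points. We do not know
whether one evaluation per sample can achieve the same exponent.

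\end{document}
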